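\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=tikz]{mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}:}

\begin{document}
\title{Tight Analysis for Symmetric Consensus\\ with Private Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much private memory can speed up consensus when nodes see nothing but each other's opinions.

\medskip
There are $n$ nodes and $k$ opinions. In every round, each node pulls the opinions of two random nodes. Opinions can only be copied and tested for equality. For moderate $k$, the two-choices dynamics takes $\Theta(k\log n)$ rounds, by the analysis of Ghaffari and Lengler. The best time achievable without memory is now known to be $\tilde\Theta(\min\{k,\sqrt n\})$.

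\medskip
For $k\le n^{1/5}$, we prove that the optimal time with unlimited memory is $\Theta(k^{1/3}\log n)$. If a node can store only $r\ge2$ opinions, it is $\Theta((\sqrt{k/r}+k^{1/3})\log n)$. For all larger $k$ we determine the optimum up to one factor of $\log n$; with unlimited memory and $k=n$ it is $\tilde\Theta(n^{1/4})$. The lower bounds allow arbitrary computation, common clocks and shared randomness. The algorithm is simple, but it is given the parameters and it counts rounds. For $k\le n^{1/5}$ and $r\ge k^{1/3}$, it also reaches almost-consensus on a valid opinion against an adversary who corrupts $\Theta(\sqrt n/k^{4/3})$ nodes per round.
\end{abstract}

\section{Introduction and Related Work}
The two-choices and $3$-majority dynamics solve consensus with very little communication. A node shows its opinion and nothing else, and all opinions are treated alike. The price is a running time that is linear in the number of opinions~\cite{BCNPST,BCNPT,GL}. We ask how much of this price is due to the way the nodes communicate, and how much to the fact that they forget what they have seen. It turns out that the communication accounts for exactly a cube root.

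\paragraph{The Model} There are $n$ nodes, whose inputs are opinions from $\{1,\dots,k\}$. Each node has $r\le\infty$ \emph{registers}, each of which can hold one opinion. It also has a control state from an arbitrary set. The opinion in the first register is \emph{displayed}. At time $0$ this register holds the input and the others are empty.

In each synchronous round, a node pulls the displayed opinions of $h$ independent uniformly random nodes. All it learns is which of the pulled and stored opinions are equal. It then updates its control state, and chooses which of these opinions to keep and which one to display. Its program may depend on $n,k,h,r$, on its own identity, on the round number, and on private and shared random bits. We call such an algorithm \emph{symmetric}. For $r=\infty$, this covers every algorithm that commutes with renaming the opinions and displays only opinions it has seen. The two-choices dynamics, in which a node adopts an opinion if both of its pulls return it, has $h=2$, $r=1$ and no control state.

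Let $T(n,k,h,r)$ be the least $t$ such that some symmetric algorithm, on every input, makes all nodes display the same opinion at time $t$ with probability at least $1/2$. All our upper and lower bounds in fact hold with high probability.\footnote{With high probability (w.h.p.) means with probability at least $1-n^{-c}$, for any fixed $c$ and all large $n$. Hidden constants depend only on $c$.}

\subsection{Prior Bounds and Ours}
\paragraph{Prior Bounds} Ghaffari and Lengler~\cite{GL} proved that the two-choices dynamics converges in $O(k\log n)$ rounds for $k=O(\sqrt{n/\log n})$, even if $O(\sqrt n/k^{3/2})$ nodes are corrupted per round. This improved on~\cite{BCNPT} and matched known lower bounds for that dynamics~\cite{EFKMT}. Shimizu and Shiraga~\cite{SS} showed that $3$-majority takes $\tilde\Theta(\min\{k,\sqrt n\})$ rounds for all $k$.

Recently d'Amore, Rybicki, Shimizu, Shiraga and Vacus~\cite{DRSSV} showed that $\tilde\Theta(1+\min\{k/h^2,\sqrt n/h\})$ is the optimal time among all \emph{memoryless} symmetric rules. In particular, such rules need $\tilde\Omega(\sqrt k)$ pulls per node, whatever $h$ is. The obvious use of memory is to collect $\sqrt k$ samples over many rounds and then apply one of these rules. For constant $h$ this takes $\tilde O(\sqrt k)$ rounds and $\sqrt k$ registers. It may look optimal, because a node with $o(\sqrt k)$ samples is unlikely to see any opinion twice.

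\medskip
\begin{mdframed}[hidealllines=true,backgroundcolor=gray!20]
\paragraph{Our Contribution} For two pulls per round and $k\le n^{1/5}$, two registers already give time $\Theta(\sqrt k\log n)$, and $k^{1/3}$ registers give time $\Theta(k^{1/3}\log n)$. No further amount of memory helps.
\end{mdframed}
\medskip

To state the full trade-off, define
\[
\tau=1+\Big(\frac{k}{h(r+h)}\Big)^{1/2}+\Big(\frac{k}{h^2}\Big)^{1/3},\qquad
\tau^*=1+\Big(\frac{n/\log n}{h(r+h)}\Big)^{1/3}+\Big(\frac{n/\log n}{h^2}\Big)^{1/4}.
\]

\begin{theorem}\label{thm:tight}
If $2\le k\le n^{1/5}$, $2\le h\le2\sqrt k$ and $r\ge2$, then $T(n,k,h,r)=\Theta(\tau\log n)$.
\end{theorem}

\begin{theorem}\label{thm:all}
For all $2\le k\le n$ and $h,r\ge2$,
\[
\Omega(\min\{\tau,\tau^*\})\ \le\ T(n,k,h,r)\ \le\ O(\min\{\tau,\tau^*\}\log n).
\]
\end{theorem}

Thus, for two pulls and arbitrarily many opinions, the optimal time falls from $\tilde\Theta(n^{1/2})$ without memory to $\tilde\Theta(n^{1/3})$ with two registers, and to $\tilde\Theta(n^{1/4})$ with unlimited memory.

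The speed-up survives corruptions. An \emph{$F$-bounded adversary} sees the whole history. After each round it may overwrite the registers and control states of $F$ nodes, possibly with \emph{invalid} opinions that were nobody's input. It cannot change the round number.

\begin{theorem}\label{thm:adv}
Let $k,h,r\ge2$, $k\tau\log^2n\le n$ and $F\le\sqrt{n/k}\,/(h\tau^{5/2})$. There is a symmetric algorithm for which, against every $F$-bounded adversary, the following holds w.h.p. After $O(\tau\log n)$ rounds, all but $O(h\tau^2F+\log n)$ nodes display one valid opinion, and this remains so for any fixed polynomial number of rounds. If one input opinion leads every other by $C\sqrt{n\log n}$ nodes, for a large constant $C$, then it is the winner.
\end{theorem}

For $h=2$ and $r\ge k^{1/3}$, the budget is $\Theta(\sqrt n/k^{4/3})$, which is larger than that of~\cite{GL}. We do not claim that this budget is optimal. Unlike two-choices, our algorithm needs to know $k$ (and $n$, for Theorem~\ref{thm:all}), and it relies on a common round counter.

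\subsection{Other Related Work}
Both restrictions in the model matter. If opinions are ordered, the median rule converges in polylogarithmic time~\cite{DGMSS}. If nodes can show a flag or an ``undecided'' symbol, polylogarithmic time is again possible~\cite{GP,BFGK,EFKMT,USD}. Those protocols alternate between selecting nodes that saw a repeated opinion and broadcasting from the selected nodes. We borrow this alternation. Our lower bounds show that, for symmetric algorithms, private memory cannot replace their visible signal.

Communication by opinions alone is called \emph{passive}; see~\cite{KV} for its role in information spreading. In place of a broadcast we use the voter model with stubborn nodes~\cite{MPR}. Our selection step is the first-repetition rule of D\'ej\`aVu~\cite{DV1,DV2}. Amplification estimates such as~\eqref{eq:fit} below originate in that work, and we include a proof for completeness.

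The comparison of strong opinions in pairs follows~\cite{GL}, and the escape from a tie follows~\cite{DGMSS}. Using the voter model to reduce the number of opinions follows~\cite{BCEKMN}. Exchanging two opinions in a sample is used in~\cite{DRSSV} to analyze one round of $h$-majority. We apply such an exchange to the whole history of a node.

\section{Analysis Intuition and Outline}
There is no adversary until Appendix~\ref{app:adv}.

\subsection{Intuition Based on a First-Order Analysis}
This subsection is heuristic. Suppose all $k$ opinions have about the same support. A node that has seen an opinion twice holds useful information, since this happens to opinion $i$ with probability roughly proportional to the square of its support. Call such a node a \emph{witness}. A witness cannot announce itself, but it can keep its opinion while the others copy at random. If a fraction $x$ of the nodes does so, the population takes over their distribution in about $1/x$ rounds.

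The two variants of majority compared in~\cite{GL} are the extreme ways of using witnesses. In $3$-majority, a witness keeps its opinion for one round, so $x\approx1/k$. In two-choices, it keeps its opinion until the next repetition, so its information is about $k$ rounds old. Both need about $k$ rounds to double a gap. If witnesses last for $L$ rounds instead, then $x\approx L/k$ and a doubling takes about $L+k/L$ rounds, which is $\sqrt k$ at best.

With $r$ registers, a node can make about $L\min\{r,L\}$ comparisons in $L$ rounds. A doubling then takes about
\[
L+\frac{k}{L\min\{r,L\}}
\]
rounds, and the minimum over $L$ has order $\sqrt{k/r}+k^{1/3}$.

To see why nothing does better, suppose that gaps grow by a factor $e^\lambda$ per round. Then only the samples of the last $1/\lambda$ rounds carry much information. Displaying a sample from the previous round already loses a factor $e^{-\lambda}$. The loss has to be made up by nodes that saw an opinion twice among their recent samples, and these form a fraction $O(\lambda^{-2}/k)$ of all nodes. Hence $\lambda=O(\lambda^{-2}/k)$, that is, $\lambda=O(k^{-1/3})$.

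\subsection{Analysis Outline}
\paragraph{The Algorithm} Let $\ell=\min\{\lfloor(r-1)/h\rfloor+1,\lceil\tau\rceil\}$, $b=h\ell$ and $L=\ell\lceil\tau/\ell\rceil$, so that $\tau\le L\le3\tau$. Time is divided into \emph{phases} of $2L$ rounds. At the start of a phase, each node forgets everything except its displayed opinion. The phase has two stages.
\begin{itemize}
\item \emph{Listening} ($L$ rounds). No node changes its displayed opinion. The stage is cut into blocks of $\ell$ rounds, and a node scans the $b$ samples of each block in order. The first time that a sample equals an earlier sample of the same block, the node becomes a \emph{witness} for that opinion and stops scanning. A block without a repetition is forgotten.
\item \emph{Spreading} ($L$ rounds). In each round, a witness displays the opinion it witnessed. Every other node displays the first opinion that it pulls in that round.
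\end{itemize}
This uses at most $1+\max\{1,(\ell-1)h\}\le r$ registers. Put $Q=Lhb$. Since $b\ge\min\{(r+h)/2,h\tau\}$, the definition of $\tau$ gives $QL\ge k/2$.

\paragraph{Notation for One Phase} In analyzing the algorithm we assume
\begin{equation}\label{eq:range}
n\ge C_1k\tau\log n
\end{equation}
for a large constant $C_1$. Let $p_i$ be the fraction of nodes displaying $i$ at the start of the phase. Primes denote values at the start of the next phase. Let $m=\max_ip_i$ and $\gamma=\sum_ip_i^2$. We have $m\ge\gamma\ge1/k$, but we use only $\gamma\ge1/(2k)$, which will survive the adversary. Opinion $i$ is \emph{weak} if $p_i\le m/2$, and \emph{strong} otherwise.

Let $x$ be the fraction of witnesses and $\bar x$ its expectation. Let $q_i$ be the probability that a node is a witness for $i$, given that it is a witness. The first-order prediction for $p'$ is
\[
\bar p=(1-\theta)p+\theta q,\qquad\text{where }\theta=1-(1-\bar x)^L .
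\]
Finally, put
\[
\bar m=\max_i\bar p_i,\qquad z=\min\{1,Q\gamma\}\ge\frac1{4L},\qquad N=n\bar x,\qquad\sigma=(nz\bar m)^{-1/2}.
\]
The number $\sigma$ will be the relative size of the fluctuations of a strong opinion.

\paragraph{Five Properties for the Upper Bounds} The first property describes the prediction.

\begin{lemma}[Property (P1)]
There is a constant $\alpha>0$ such that the following hold.
\begin{itemize}
\item[(a)] $\bar x=\Theta(z)$ and $\theta\ge6\alpha$.
\item[(b)] A largest opinion attains $\bar m$. Moreover, $\bar m\ge m$, $\bar m=\Omega(m^2/\gamma)$ and $\sum_ip_i\bar p_i\ge\gamma$.
\item[(c)] If $j$ is weak, then $\bar p_j/\bar m\le(1-\alpha)p_j/m$.
\item[(d)] If $i,j$ are strong and $p_i\ge p_j$, then $q_i\ge q_j\ge\bar m/4$, $\bar p_j\ge\bar m/4$, and $\log(\bar p_i/\bar p_j)\ge(1+\alpha)\log(p_i/p_j)$.
\end{itemize}
\end{lemma}

In particular, $1/N=\Theta(\sigma^2\bar m)$ and $\sigma^2=O(k\tau/n)$. Fix a constant $\eps>0$ that is small compared with $\alpha$. Then choose $C_1$ so large that $\sigma\sqrt{\log n}$ is small compared with $\eps$. By the Chernoff bound, the event $\mathcal E=\{|x/\bar x-1|\le\eps\}$ holds w.h.p. For weights $w_i\in[0,1]$ we write $p(w)=\sum_iw_ip_i$, and we identify a set of opinions with its indicator.

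\begin{lemma}[Property (P2)]
Fix $w$ at the start of the phase, and let $M=p(w)+q(w)$.
\begin{itemize}
\item[(a)] W.h.p., $|p'(w)-\bar p(w)|=O\big(\sqrt{M\log n/N}+\log n/N\big)$, and the average weight of the displayed opinions is $O(M+\log n/N)$ throughout the phase.
\item[(b)] $\E[(p'(w)-\bar p(w))^2\,\mathbf 1_{\mathcal E}]=O(M/N)$.
\item[(c)] $\E[p'(w)\,\mathbf 1_{\mathcal E}]\le\bar p(w)+O(\eps M)$.
\end{itemize}
\end{lemma}

Call a phase \emph{typical} if $\mathcal E$ holds and (P2a) holds for every single opinion, for the set of weak opinions, and for $w_i=p_i/m$. Each phase is typical w.h.p.

\begin{lemma}[Property (P3)]
In a typical phase, $|p_i'-\bar p_i|=O(\sigma\sqrt{\log n})\,\bar m\le\eps\bar m$ for every $i$, weak opinions remain weak, and $\sigma'\le(1+O(\eps))\sigma$. Let $S$ be the set of weak opinions, $R=p(S)/m$ and $R'=p'(S)/m'$. Then $R'\le(1-\alpha/2)R+O(\sigma^2\log n)$ in a typical phase, and $\E[R'\,\mathbf 1_{\rm typical}]\le(1-\alpha/2)R$.
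\end{lemma}

\begin{lemma}[Property (P4)]
Of any two strong opinions, w.h.p. one becomes weak within $O(\log n)$ phases.
\end{lemma}

When \eqref{eq:range} fails, we begin with \emph{voter rounds}, in which every node copies its first pull.

\begin{lemma}[Property (P5)]
For $\sqrt n\le\kappa\le n$, w.h.p. at most $\kappa$ opinions remain after $O(n/\kappa)$ voter rounds.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:tight} and~\ref{thm:all}]
Assume \eqref{eq:range}. By (P3), (P4) and a union bound over pairs, exactly one strong opinion is left after $O(\log n)$ phases. From then on, $R$ is the ratio of all other support to its support, so $R\le n$, and $R\ge1/n$ unless there is consensus. By the last part of (P3) and Markov's inequality, $R=0$ after $O(\log n)$ more phases, w.h.p. Consensus is never left. This takes $O(\tau\log n)$ rounds, which covers Theorem~\ref{thm:tight}.

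For general $k$, write $\tau(k)$ for $\tau$, and let $\kappa=\lfloor n/(3C_1\tau^*\log n)\rfloor\ge\sqrt n$. Write $\tau^*=1+A+B$ for the three terms in its definition. The last two terms of $\tau(\kappa)$ are at most $(A^3/\tau^*)^{1/2}$ and $(B^4/\tau^*)^{1/3}$, and they are within constant factors of these values. Hence $\Omega(\tau^*)\le\tau(\kappa)\le3\tau^*$, and \eqref{eq:range} holds for up to $\kappa$ opinions.

If $k\le\kappa$, then $\tau=O(\tau^*)$ and we are done. Otherwise $\tau=\Omega(\tau^*)$. We then apply (P5) and run the algorithm with parameter $\kappa$, for a total of $O(\tau^*\log n)$ rounds.
\end{proof}

\paragraph{Three Properties for the Lower Bounds} Fix any symmetric algorithm and all its random bits, so that each node runs a deterministic program. Choose the inputs independently and uniformly from $\{1,\dots,k\}$. A lower bound for this random input gives one for some fixed input. Let $p_t$ be the vector of displayed fractions at time $t$.

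For a sequence $\pi=(\pi_0,\dots,\pi_{t-1})$ of distributions on opinions, consider the experiment $\mathbb P_\pi$ in which the pulls of round $s+1$ are independent draws from $\pi_s$, whatever the nodes display. Let $\varphi^\pi(i)$ be the expected fraction of nodes displaying $i$ at time $t$ in this experiment.

\begin{lemma}[Property (P6)]
W.h.p., for all $t\le n$ and all $i$, with $\pi=(p_0,\dots,p_{t-1})$ and $\Delta=k(t+1)\log n/n$,
\[
|p_t(i)-\varphi^\pi(i)|=O\big(\sqrt{\varphi^\pi(i)\,\Delta}+\Delta\big).
\]
\end{lemma}

Define the \emph{gap} of a distribution $\mu$ as $g(\mu)=\max_{i,j}\log(\mu(i)/\mu(j))$.

\begin{lemma}[Property (P7)]
Let $h\le2\sqrt k$ and $G\le1/(4h\tau)$. If $g(\pi_s)\le G\,e^{-(t-1-s)/\tau}$ for all $s<t$, then $g(\varphi^\pi)\le(1+C_2/\tau)\,G$, for an absolute constant $C_2$.
\end{lemma}

\begin{lemma}[Property (P8)]
There are constants $C_3$ and $c_3\in(0,1/2)$ with the following property. Let $1\le t\le n$, $H=th\min\{r+h,th+1\}$ and $\eta=C_3(1/k+t\log n/n)$. If $tH\eta\le c_3$, then w.h.p. $p_u(i)\le\eta$ for all $i$ and all $u\le t$.
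\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tight}]
Here $h\tau=O(\sqrt k)=O(n^{1/10})$. Let
\[
\delta=n^{-1/4}\log^2n\qquad\text{and}\qquad G_t=\tau\delta\,e^{(C_2+1)t/\tau}.
\]
For a small constant $c>0$ and all $t\le c\tau\log n$, we have $G_t\le n^{-1/9}\le1/(4h\tau)$. In this range, $k\Delta=O(n^{-1/2}\log^2n)$. So (P6) gives $g(p_t)\le g(\varphi^\pi)+\delta$ whenever $g(\varphi^\pi)=O(1)$.

We show by induction that $g(p_t)\le G_t$. For $t=0$ the distribution $\varphi^\pi$ is uniform. For $t\ge1$, (P7) applies with $G=G_{t-1}$, and hence
\[
g(p_t)\le(1+C_2/\tau)G_{t-1}+\delta\le\big(1+(C_2+1)/\tau\big)G_{t-1}\le G_t .
\]
Thus every opinion keeps a $(1+o(1))/k$ fraction of the nodes for $c\tau\log n$ rounds.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Since $T\ge1$, we may assume that $\min\{\tau,\tau^*\}$ exceeds a large constant. Take $t=\lfloor c\min\{\tau,\tau^*\}\rfloor$ for a small constant $c$. We have $tH\le\min\{t^2h(r+h),2t^3h^2\}$. One of the last two terms of $\tau$ is at least $\tau/3$, so $tH/k=O(c^2)$. The same reasoning for $\tau^*$ gives $t^2H\log n/n=O(c^2)$. Hence (P8) applies, and $\eta\le c_3<1$ rules out consensus.
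\end{proof}

\paragraph{Proof Styles} Properties (P7) and (P8) must hold for every algorithm, and they need different ideas. For (P7), we exchange two opinions in the history of a node and weight its samples by their age. For (P8), we count the ways in which a node can see a repetition, and we control all other nodes by a random walk that goes backwards in time. Property (P6) removes the dependence between nodes with a union bound over trajectories. Property (P1) is a calculation, and (P2)--(P5) use concentration and anti-concentration.

\section{Details of the Analysis: Proving the Eight Properties}
We prove (P6)--(P8) and (P1) here, and the more routine properties in Appendix~\ref{app:details}. We use Freedman's inequality~\cite{Fre} in the following form. A martingale with increments bounded by $D$, and with conditional variances summing to at most $V$, moves by $O(\sqrt{V\log n}+D\log n)$ w.h.p.

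\subsection{Properties (P6) and (P7)}
The \emph{samples} of a node are its input and the opinions it pulls, in order. At any moment, an opinion is \emph{held} by the node if it is in a register or among the samples received so far in the current round.

\begin{proof}[Proof of (P6)]
Fix $t$, $i$ and one of the at most $(n+1)^{kt}$ possible sequences $\pi$. Under $\mathbb P_\pi$ the nodes are independent. By Bernstein's inequality, the claimed bound fails under $\mathbb P_\pi$ with probability at most $(n+1)^{-kt}n^{-c-3}$, if its hidden constant is large enough.

The samples of all nodes determine the execution. Any assignment of samples that produces $(p_0,\dots,p_{t-1})=\pi$ has the same probability in the real process as under $\mathbb P_\pi$. So the real probability that the trajectory equals $\pi$ and the bound fails is also at most $(n+1)^{-kt}n^{-c-3}$. Now sum over $\pi$, $t$ and $i$.
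\end{proof}

\begin{proof}[Proof of (P7)]
Pick a uniformly random node. Let $X_a$ be its samples and $Y$ the opinion it displays at time $t$, so that $\varphi^\pi(i)=\mathbb P_\pi[Y=i]$. Give a sample drawn from $\pi_s$ the weight $\omega_a=e^{-(t-1-s)/\tau}\le1$, and give the input weight $0$. The total weight is $W\le2h\tau$.

Let $\mathbb P_U$ be the experiment in which all samples are uniform. The probabilities of any history of our node under $\mathbb P_\pi$ and $\mathbb P_U$ differ by a factor of at most $e^{GW}<2$. By symmetry $\mathbb P_U[Y=i]=1/k$, and so $\varphi^\pi(i)\ge1/(2k)$.

\paragraph{Exchanging Two Opinions} Fix $i\ne j$, and let $S$ be the total weight of the samples that lie in $\{i,j\}$. Exchanging $i$ and $j$ in all samples is a bijection from the histories with $Y=i$ to those with $Y=j$. It multiplies the $\mathbb P_\pi$-probability of a history by at least $e^{-GS}$. By Jensen's inequality,
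\begin{equation}\label{eq:swap}
\log\frac{\varphi^\pi(i)}{\varphi^\pi(j)}\le G\cdot\E_\pi[S\mid Y=i]\le G\,(1+4k\,\Xi),
\end{equation}
where $\Xi=\E_U[(S-1)_+\mathbf 1_{Y=i}]$. We bound $\Xi$ in two ways.

\paragraph{A Bound for Any Memory} Numbers $y_a\in[0,1]$ satisfy $\sum_ay_a-1\le\sum_{a<a'}y_ay_{a'}$. Indeed, both sides are affine in each variable, and the inequality is clear for values in $\{0,1\}$. Applying it to $y_a=\omega_a\mathbf 1_{X_a\in\{i,j\}}$ gives
\begin{equation}\label{eq:any}
\Xi\le2W^2/k^2 .
\end{equation}

\paragraph{A Bound for $r$ Registers} We claim that also
\begin{equation}\label{eq:reg}
\Xi=O\big(W(r+h)/k^2\big).
\end{equation}
If $r+h>k/2$, this follows from \eqref{eq:any}, because $W=O(\sqrt k)$. So let $r+h\le k/2$. On the event $Y=i$, let $a^*$ be the last sample that equals $i$ and arrives while $i$ is not held. Then $(S-1)_+\le S-\omega_{a^*}$. Any other sample $a$ that contributes to $S$ is of one of three kinds. For fixed $a$, we bound the $\mathbb P_U$-probability of each kind together with $Y=i$.
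\begin{itemize}
\item $X_a=j$. By symmetry among ordered pairs of opinions, the probability is at most $1/(k(k-1))$.
\item $X_a=i$ and $a>a^*$. Then $i$ is held just before $a$ arrives, which by symmetry has probability at most $(r+h)/k$. As $X_a$ is independent of the past, the probability is at most $(r+h)/k^2$.
\item $X_a=i$ and $a<a^*$. Then, after $a$ arrives, some round ends with $i$ in no register. Condition on the history up to the first such time. The opinions outside the registers, of which there are at least $k-r$, are then all equally likely to be $Y$. So the probability is at most $1/(k(k-r))$.
\end{itemize}
Multiplying by $\omega_a$ and summing over $a$ proves \eqref{eq:reg}.

\paragraph{Putting Things Together} By \eqref{eq:any} and \eqref{eq:reg},
\[
k\,\Xi=O\big(\min\{h^2\tau^2/k,\ h(r+h)\tau/k\}\big).
\]
Since $h\le2\sqrt k$, we have $\tau^3=O(k/h^2)$ or $\tau^2=O(k/(h(r+h)))$. In both cases $k\,\Xi=O(1/\tau)$, and \eqref{eq:swap} gives the claim.
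\end{proof}

\subsection{Property (P8)}
The union bound in (P6) is too expensive for large $k$, so we argue directly.

\begin{proof}[Proof of (P8)]
Modify the process so that, once some fraction exceeds $\eta$, all further pulls return uniform opinions. This does not change the first time at which a fraction exceeds $\eta$. Let $\pi_s$ be the distribution of the pulls in round $s+1$, and let $\pi_{-1}$ be the uniform distribution of the inputs. A sample drawn from $\pi_s$ has \emph{date} $s$. Expose the samples $X_{v,a}$ of all nodes $v$ one at a time, in order of date. Given the past, each sample takes any prescribed value with probability at most $\eta$.

\paragraph{Nodes That See a Repetition} Call a pulled sample a \emph{hit} if it equals an opinion held by its node. The \emph{transcript} of a node lists its hits and says which held opinion each one matched. A node pulls at most $th$ samples and holds at most $\min\{r+h,th+1\}$ distinct opinions. So there are at most $H^d$ transcripts with $d$ hits. The transcript determines all actions of the node. In particular, for every held opinion, it determines the non-hit sample through which that opinion entered.

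Fix a time $u\le t$ and an opinion $i$. Call a node \emph{bad} if it has had a hit by time $u$ and displays $i$ at time $u$. For a node to be bad with a given transcript of $d$ hits, $d$ specified samples must equal specified earlier ones, and one further specified sample must equal $i$. These are conditions on $d+1$ distinct samples, and different nodes have different samples. Hence any $y$ given nodes are all bad with probability at most $\beta^y$, where
\[
\beta=\sum_{d\ge1}H^d\eta^{d+1}\le2H\eta^2 .
\]
The probability of having $y$ bad nodes is thus at most $\binom ny\beta^y\le(en\beta/y)^y$. So w.h.p., for all $u$ and $i$, the fraction of bad nodes is at most $\beta'=O(H\eta^2+\log n/n)$.

\paragraph{All Other Nodes} A node $v$ without hits displays at time $u$ a sample whose index $J_v(u)$ is fixed in advance. Let $K(u,s)$ be the fraction of all nodes $v$ for which $J_v(u)$ has date $s$. Then $\sum_{s<u}K(u,s)=1$. Let $\xi_{v,a}=\mathbf 1[X_{v,a}=i]-\pi_s(i)$, where $s$ is the date of $a$. We obtain
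\begin{equation}\label{eq:rec}
p_u(i)\le\sum_{s<u}K(u,s)\,\pi_s(i)+\frac1n\sum_v\xi_{v,J_v(u)}+\beta' .
\end{equation}

Fix $u_0\le t$. Consider the Markov chain with transition matrix $K$ that starts at $u_0$ and stops at $-1$. Let $V(u)$ be the probability that it visits $u$. If no fraction exceeds $\eta$ before time $u_0$, then $\pi_s=p_s$ for $0\le s<u_0$, and iterating \eqref{eq:rec} gives
\begin{equation}\label{eq:unroll}
p_{u_0}(i)\le\frac1k+(t+1)\beta'+\frac1n\sum_{v,a}c_{v,a}\,\xi_{v,a},\qquad c_{v,a}=\sum_{u:\,J_v(u)=a}V(u).
\end{equation}

The coefficients $c_{v,a}$ are deterministic and at most $t+1$. To bound their squares, note that if $u\le u'$ and $J_v(u)=J_v(u')$, then $J_v(u')$ has date less than $u$. Therefore
\[
\sum_{v,a}c_{v,a}^2\le2n\sum_{u=0}^{u_0}V(u)\sum_{u'\ge u}V(u')\sum_{s<u}K(u',s)=2n\sum_{u=0}^{u_0}V(u)\le2n(t+1).
\]
The equality holds because the chain jumps exactly once from a time at least $u$ to a time less than $u$.

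By Freedman's inequality, w.h.p. for all $u_0$ and $i$, the last term in the bound \eqref{eq:unroll} is $O(\sqrt{\eta t\log n/n}+t\log n/n)$. The whole bound is then $\eta\cdot O(C_3^{-1/2}+c_3)$, which is at most $\eta$ for large $C_3$ and small $c_3$. Induction on $u_0$ completes the proof.
\end{proof}

\subsection{Property (P1)}
\begin{proof}[Proof of (P1)]
All samples of the listening stage are independent draws from $p$. Let $Y$ count the pairs of equal samples in one block. Then $\E Y=\binom b2\gamma$ and
\[
\E Y^2\le\E Y+(\E Y)^2+b^3\sum_ip_i^3\le\E Y+(\E Y)^2+(4\E Y)^{3/2}.
\]
The first and second moment methods give $\Pr[Y>0]=\Theta(\min\{1,b^2\gamma\})$. There are $L/\ell=Q/b^2$ independent blocks, so $\bar x=\Theta(z)$. Since $zL\ge1/4$, we get $\theta=\Omega(1)$. This proves (a) and defines $\alpha$.

Let $p_i\ge p_j>0$, $\rho=p_i/p_j$ and $s=p_i+p_j$. Let $D_u$ be the probability that $u$ samples are distinct and avoid both $i$ and $j$. If the first repetition in a block is $i$, then $j$ occurs at most once before it. So this event has probability $p_i^2(A+Bp_j)$, where
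\[
A=\sum_{u=0}^{b-2}(u+1)D_u,\qquad B=\sum_{u=0}^{b-3}(u+2)(u+1)D_u .
\]
For $j$, the probability is $p_j^2(A+Bp_i)$, with the same $A$ and $B$.

Under the weights $(u+1)(1-s)^u$, for $u\ge0$, the mean of $u+2$ is $2/s$. The weights in $A$ arise from these by multiplying with a nonincreasing function of $u$, which can only lower the mean. Hence $B\le2A/s$, and $a:=Bp_i/A$ lies in $[0,2]$. Put $f_i=q_i/p_i$. Then $f_i/f_j=(\rho+a)/(1+a)$, so
\begin{equation}\label{eq:fit}
1+\frac{\rho-1}3\le\frac{f_i}{f_j}\le\rho .
\end{equation}

Thus $f_i$ is nondecreasing in $p_i$, and $\sum_ip_if_i=1$. So a largest opinion has the largest value $f^*\ge1$, and it attains $\bar m=m(1-\theta+\theta f^*)\ge m$. Chebyshev's sum inequality gives $\sum_ip_i^2f_i\ge\gamma$, and hence $\sum_ip_i\bar p_i\ge\gamma$. By \eqref{eq:fit}, $f_j\le3f^*p_j/m$ for all $j$. Multiplying by $p_j$ and summing gives $f^*\ge m/(3\gamma)$, so $\bar m\ge\theta m^2/(3\gamma)$. This proves (b).

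If $j$ is weak, then $f_j\le\frac34f^*$. As $f^*\ge1$, we get $1-\theta+\theta f_j\le(1-\theta/4)(1-\theta+\theta f^*)$, which proves (c).

If $j$ is strong, then $p_j\ge m/2$ and $f_j\ge f^*/2$. Hence $q_j\ge mf^*/4\ge\bar m/4$ and $\bar p_j\ge\bar m/4$. Moreover, $f_j\ge1/2$ gives
\[
\frac{\bar p_i}{\bar p_j}=\rho\Big(1+\frac{\theta f_j}{1-\theta+\theta f_j}\Big(\frac{f_i}{f_j}-1\Big)\Big)\ge\rho\Big(1+\frac\theta6(\rho-1)\Big)\ge\rho^{1+\alpha}.
\]
This proves (d).
\end{proof}

\appendix
\section{Missing Details of the Analysis}\label{app:details}
\subsection{Properties (P2), (P3), (P4) and (P5)}

\begin{proof}[Proof of (P2)]
Let $c_i$ be the fraction of nodes that are witnesses for $i$. Put $\hat q=c(w)/\bar x$ and $\delta=|x/\bar x-1|$. The nodes listen independently. So $\hat q$ has mean $q(w)$ and variance at most $M/N$, and $\E\delta^2\le1/N$. By Bernstein's inequality, w.h.p.
\[
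\delta=O(\sqrt{\log n/N}),\qquad|\hat q-q(w)|=O(\sqrt{M\log n/N}+\log n/N).
\]

Condition on a listening stage in which $\mathcal E$ holds. Let $P_t$ be the average weight of the displayed opinions after $t$ spreading rounds. Then $P_0=p(w)$ and
\[
P_t=c(w)+(1-x)P_{t-1}+\zeta_t .
\]
Given the past, $\zeta_t$ is a sum of independent centered terms of size at most $1/n$, with total variance at most $P_{t-1}/n$. Hence $P_t=\mu_t+\sum_{u\le t}(1-x)^{t-u}\zeta_u$, where
\begin{equation}\label{eq:mean}
\mu_t=\big(1-(1-x)^t\big)\frac{c(w)}x+(1-x)^tp(w).
\end{equation}
Conditionally on the listening stage, we also get
\begin{equation}\label{eq:var}
\operatorname{Var}(P_L)\le\frac{\max_t\mu_t}{nx}=O\Big(\frac{\hat q+p(w)}N\Big).
\end{equation}

Since $Ly(1-y)^{L-1}\le1$ for $y\in[0,1]$, we have $|(1-x)^L-(1-\bar x)^L|\le2\delta$. Therefore
\[
\mu_L=(\theta\pm O(\delta))\,\hat q+(1-\theta\pm O(\delta))\,p(w)=\bar p(w)\pm O\big(\delta M+|\hat q-q(w)|\big).
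\]
The first expression gives (c). The second, together with \eqref{eq:var} and $M\le2$, gives (b).

For (a), w.h.p. all $\mu_t$ are $O(M+\log n/N)$. Stop the spreading stage when $P_t$ first exceeds $\Gamma=C(M+\log n/N)$, for a large constant $C$. For each $t$, Freedman's inequality bounds the stopped sum $\sum_{u\le t}(1-x)^{t-u}\zeta_u$ by $O(\sqrt{\Gamma\log n/N}+\log n/n)$. This is less than $\Gamma/2$, so w.h.p. the stop never occurs. Combining this bound with the estimate of $\mu_L$ proves (a).
\end{proof}

\begin{proof}[Proof of (P3)]
Since $\theta=\Omega(1)$, we always have $M=O(p(w)+\bar p(w))$. For a single opinion, $M=O(\bar m)$, and (P2a) gives the first claim. Hence $m'\ge(1-\eps)\bar m$. A weak opinion $j$ has $p_j'\le(1-\alpha)\bar m/2+\eps\bar m\le m'/2$, by (P1c).

For $w_i=p_i/m$, (P1b) gives $\bar p(w)\ge\max\{p(w),\bar m\}$. So (P2a) gives $p'(w)\ge(1-\eps)\bar p(w)$, and thus $\sum_ip_ip_i'\ge(1-\eps)\gamma$. By Cauchy--Schwarz, $\gamma'\ge(1-\eps)^2\gamma$. Also $\bar m'\ge m'\ge(1-\eps)\bar m$. Together these give $\sigma'\le(1+O(\eps))\sigma$.

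For the set $S$, (P1c) gives $\bar p(S)\le(1-\alpha)R\bar m$, so $M=O(R\bar m)$. The error in (P2a) is then at most $(\eps R+O(\sigma^2\log n))\bar m$. Dividing (P2a) and (P2c) by $m'\ge(1-\eps)\bar m$ proves the two bounds on $R'$.
\end{proof}

\begin{proof}[Proof of (P4)]
Let $i,j$ be the two opinions. At the start of each phase, put $Y=|\log(p_i/p_j)|/\sigma$. Set $Y=\infty$ for good once one of the two is weak or a phase has not been typical. A finite $Y$ is at most $\sqrt n$. Consider a phase with finite $Y$, and name the opinions so that $p_i\ge p_j$.

\paragraph{A Large Gap Grows} Let $e_i=p_i'/\bar p_i-1$, and define $e_j$ likewise. In a typical phase both are $O(\eps)$, so (P1d) gives
\begin{equation}\label{eq:grow}
\log(p_i'/p_j')\ge(1+\alpha)\log(p_i/p_j)-2|e_i|-2|e_j| .
\end{equation}
By (P2b), $\E[(e_i^2+e_j^2)\mathbf 1_{\mathcal E}]=O(\sigma^2)$. By (P3), $\sigma'\le(1+O(\eps))\sigma$. So Chebyshev's inequality gives, for a constant $C_4$,
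\begin{equation}\label{eq:large}
\Pr[Y'<(1+\alpha/2)Y]\le C_4/Y^2 .
\end{equation}

\paragraph{A Gap Appears} We claim that for every constant $\Lambda$ there is a constant $c_\Lambda>0$ such that
\begin{equation}\label{eq:small}
\Pr[Y'\ge\Lambda]\ge c_\Lambda .
\end{equation}
The difference $n(c_i-c_j)$ of the numbers of witnesses is a sum of $n$ i.i.d.\ variables in $\{-1,0,1\}$. By (P1d), its mean is nonnegative and its variance is at least $2Nq_j=\Omega(\sigma^{-2})$, which tends to infinity. By the Berry--Esseen theorem, for every constant $\Lambda_1$, it exceeds $\Lambda_1/\sigma$ with probability bounded away from zero. We may also require $\mathcal E$ and $c_i,c_j=O(\bar x\bar m)$, since these hold w.h.p.

Condition on such a listening stage. By \eqref{eq:mean}, the mean of $p_i'-p_j'$ is $\Omega(\Lambda_1/(\sigma N))=\Omega(\Lambda_1\sigma\bar m)$. By \eqref{eq:var}, its standard deviation is $O(\sigma\bar m)$. So for large $\Lambda_1$, with probability at least $1/2$, we have $p_i'-p_j'=\Omega(\Lambda_1\sigma\bar m)$. Then either $Y'=\infty$, or $p_i'\le2\bar m$ and $\sigma'\le2\sigma$, in which case $Y'=\Omega(\Lambda_1)$. This proves \eqref{eq:small}.

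\paragraph{Putting Things Together} Let $\Phi(y)=1$ for $y<\Lambda$ and $\Phi(y)=\Lambda/(2y)$ for $y\ge\Lambda$, with $\Phi(\infty)=0$. If $\Lambda\le Y<\infty$, then \eqref{eq:large} gives
\[
\E\Phi(Y')\le\Big(\frac1{1+\alpha/2}+\frac{2C_4}{\Lambda^2}\Big)\Phi(Y).
\]
Fix $\Lambda$ so that this factor is less than $1$. If $Y<\Lambda$, then \eqref{eq:small} gives $\E\Phi(Y')\le1-c_\Lambda/2$. So $\E\Phi$ falls by a constant factor in each phase. A finite $Y$ has $\Phi(Y)=\Omega(n^{-1/2})$. By Markov's inequality, $Y=\infty$ after $O(\log n)$ phases, w.h.p. As all these phases are typical w.h.p., one of the two opinions is weak.
\end{proof}

\begin{proof}[Proof of (P5)]
Trace the opinion of every node backwards through the pulls. Two traces merge when they reach the same node. The number of remaining opinions is at most the number of traces that survive to time $0$.

Suppose that there are between $y$ and $5y/4$ traces, and expose their next pulls one at a time (we ignore rounding). If the first $y/2$ pulls reach fewer than $y/4$ distinct nodes, then $y/4$ merges have already occurred. Otherwise, each of the next $y/2$ pulls causes a merge with conditional probability at least $y/(4n)$. By the Chernoff bound, at most $y$ traces are left after $\lceil4n/y\rceil$ rounds, with probability $1-e^{-\Omega(y)}$. Summing over geometrically decreasing values of $y$, down to $\kappa$, gives $O(n/\kappa)$ rounds.
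\end{proof}

\subsection{Adding the Adversary}\label{app:adv}
\begin{proof}[Proof of Theorem~\ref{thm:adv}]
We use the same algorithm. The assumptions imply \eqref{eq:range} for large $n$. Consider a phase that starts with $\gamma\ge1/(2k)$. Couple it with an \emph{ideal} phase that has the same starting opinions and pulls the same nodes, but has no adversary.

\paragraph{The Two Phases Stay Close} Call a node \emph{tainted} if it is corrupted during the phase, or if in the listening stage it pulls a node that was corrupted earlier in the phase. Each of the $nhL$ listening pulls does so with conditional probability at most $FL/n$. So w.h.p. at most $U=O(h\tau^2F+\log n)$ nodes are tainted, where we take $U\ge\log n$. An untainted node ends the listening stage in the same state in both phases.

Let $P_t$ be the fraction of nodes whose displayed opinions differ in the two phases after $t$ spreading rounds. An untainted node differs only if it is not a witness in the ideal phase and has just copied a differing node. Hence $P_0\le U/n$ and
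\[
P_t\le U/n+(1-x)P_{t-1}+\zeta_t ,
\]
where $\zeta_t$ has the same properties as in the proof of (P2). The stopping argument from that proof gives $P_t=O(U/N)$ for all $t$, w.h.p. We add this event to the definition of a typical phase.

Our assumptions give $U=O(\sqrt{n/(k\tau)})=O(1/\sigma)$. So the adversary changes every $p'(w)$ by
\[
O(U/N)=O(\sigma\bar m).
\]

\paragraph{The Properties Survive} This change is smaller than the error $O(\sigma\sqrt{\log n})\,\bar m$ allowed in (P3). So weak opinions remain weak, and $\sigma'\le(1+O(\eps))\sigma$ still holds. In (P4), it adds $O(\sigma)$ to $e_i$ and $e_j$, which is absorbed by increasing $C_4$ and $\Lambda_1$. For any set $S$ of weak opinions fixed at the start of the phase, the proof of (P3) now gives, w.h.p.,
\begin{equation}\label{eq:advR}
R'\le(1-\alpha/2)R+O\big(U/(N\bar m)\big),
\end{equation}
and the last term is $O(\sigma)=o(1)$.

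\paragraph{Validity} Let $S$ be the set of all invalid opinions. Initially $R=0$. If $R\le1/10$, then all invalid opinions are weak and the valid ones hold at least $9/10$ of the nodes. In that case $\gamma\ge1/(2k)$, as we assumed, and \eqref{eq:advR} gives $R'\le1/10$. By induction, this holds in every phase.

\paragraph{Agreement} By (P4), a single strong opinion remains after $O(\log n)$ phases, and it is valid. Apply \eqref{eq:advR} to the set of all other opinions. After $O(\log n)$ more phases we have $R\le1$, and then $\bar m\ge1/2$ and $N=\Omega(n)$. After another $O(\log n)$ phases we have $R=O(U/n)$, and \eqref{eq:advR} preserves this bound. Within each phase, (P2a) and the coupling show that $O(U)$ nodes disagree at any time. A union bound covers polynomially many phases.

\paragraph{Plurality} By (P1b) and $z\ge\gamma$, we have $\sigma=O(1/(m\sqrt n))$. So if opinion $1$ leads by $C\sqrt{n\log n}$ nodes, then $\log(p_1/p_j)\ge C'\sigma\sqrt{\log n}$ for all $j\ne1$, where $C'$ grows with $C$. In a typical phase, the errors in \eqref{eq:grow} are $O(\sigma\sqrt{\log n})$ and $\sigma'\le(1+O(\eps))\sigma$. Hence, for large $C'$, this inequality persists for as long as $j$ is strong. Weak opinions remain weak. So opinion $1$ is the largest at the start of every phase, and it wins.
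\end{proof}

\end{document}
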